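# An Exact Limit on Local Work under Client Sampling in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The general theory of client sampling of Fraboni et al. (2022) allows aggregation weights that do not sum to one, but requires the local learning rate to decrease like $1/K$ with the number $K$ of local steps. In this work, we determine how far this requirement can be relaxed. Without convexity, it is necessary up to a constant. For convex clients, we find the exact threshold. Sampling enters through one statistic $\lambda\ge1$, which for nonnegative weights equals 1 exactly when they sum to one. With local rate $1/L$ and server rate $\eta_g$, FedAvg converges on every $L$-smooth convex interpolating problem if
$$\eta_g\lambda<1+\Big(1+\tfrac13+\dots+\tfrac1{2K-1}\Big)^{-1}.$$
Above this value, we construct a two-dimensional problem on which Uniform sampling cycles forever. We also obtain the exact threshold for every smaller local rate. The margin above 1 is about $2/\ln K$, where earlier analyses give $O(1/K)$. Finally, as the sampling variance vanishes, unlimited local work becomes safe for server rates up to $4/3$, or $3/2$ with identical clients. Neither constant can be increased.

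## 1 Introduction

In federated learning (FL), a server trains a model on data that stays with its clients. At each round of FedAvg (McMahan et al., 2017), sampled clients take $K$ gradient steps of size $\eta_l$. The server then moves along a weighted sum of their updates, scaled by a rate $\eta_g$.

Fraboni et al. (2022) bound the convergence of this procedure in terms of the variance and covariance of the aggregation weights. They recommend Multinomial Distribution (MD) sampling for unbalanced clients. From the growth of their upper bound, they also argue that Uniform sampling can diverge, since its weights need not sum to one. Their theorem applies only when the *local work* $\tau=\eta_lLK$ is smaller than 1. It therefore leaves open how much local work a given scheme can support.

Previous works allow large local work for convex losses when the server averages the local models. Once the server may step past that average, the available conditions again force $\eta_l=O(1/K)$ (Jhunjhunwala et al., 2023; Khaled et al., 2025). Uniform sampling with unbalanced clients takes such steps even when $\eta_g=1$.

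Our main contribution is a counterexample and a convergence theorem that meet at the same threshold, for every $K$ and every $\eta_l\le1/L$. When $\eta_g\lambda=1+\epsilon$ with $\epsilon$ small, the largest local work that is always safe is $\Theta(e^{2/\epsilon})$. Earlier arguments certify $O(1/\epsilon)$. The aggregate statistics used by Fraboni et al. do not detect the failure: in our example, they have the same limits for Uniform sampling, which cycles, as for MD sampling, which converges. We also show that schemes with small variance support unlimited local work, and we find the best possible server rates in that regime.

Section 2 gives the setting and related work. Section 3 states the convergence guarantees, and Section 4 the counterexamples that limit them. All proofs are in the appendices.

## 2 Background

### 2.1 Aggregating local updates

We minimize $\mathcal L=\sum_{i=1}^np_i\mathcal L_i$, where $p_i>0$ and $\sum_ip_i=1$. Let $\theta_i^{t+1}$ be the result of $K$ stochastic gradient steps on $\mathcal L_i$ from $\theta^t$. We define it whether or not client $i$ belongs to the sampled set $S_t$. The server computes
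$$\theta^{t+1}=\theta^t+\eta_g\sum_{i=1}^n\omega_i(S_t)\,(\theta_i^{t+1}-\theta^t).\tag{1}$$
The weight vectors have finite variance, are i.i.d. across rounds, and are independent of the gradient noise. Throughout,
$$h=\eta_lL\in(0,1],\qquad \tau=hK.$$

### 2.2 Unbiased client samplings

All schemes in this work are *unbiased*: $\mathbb E[\omega_i]=p_i$.

**MD sampling** makes $m$ independent draws from $p$ and gives weight $1/m$ to each draw. **Clustered sampling** (Fraboni et al., 2021) does the same with $m$ distributions whose average is $p$.

**Uniform sampling** selects $m$ clients uniformly without replacement and gives weight $\frac nmp_i$ to a selected client $i$. For $i\neq j$, its covariances are $-\alpha p_ip_j$, with $\alpha=\frac{n-m}{m(n-1)}$.

**Definition 1 (Sampling statistics).** Let $\lambda$ and $\nu$ be the smallest constants such that, for all $x\in\mathbb R^n$,
$$\mathbb E\Big[\Big(\sum_i\omega_ix_i\Big)^2\Big]\le\lambda\sum_ip_ix_i^2,\qquad \operatorname{Var}\Big[\sum_i\omega_ix_i\Big]\le\nu\sum_ip_ix_i^2 .$$
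Let $V=\operatorname{Var}[\sum_i\omega_i]$.

Both inequalities extend coordinatewise to vectors $x_i$. We always have $\lambda\ge1+V$. For nonnegative weights, $\lambda=1$ if and only if $V=0$. Appendix A proves these facts and Table 1.

*Table 1: Statistics of standard schemes, with $p_{\max}=\max_ip_i$.*

| Sampling | $\lambda$ | $\nu$ |
|---|---|---|
| Full participation | $1$ | $0$ |
| MD, Clustered | $1$ | $\le1/m$ |
| Uniform | $\le1+\alpha(np_{\max}-1)$ | $\le np_{\max}/m$ |

### 2.3 Earlier conditions on the learning rates

Fraboni et al. (2022, Appendix B) require $2(2\beta^2+1)\tau^2<1$, with $\beta$ as in Assumption 2 below, together with two conditions involving $\eta_g$.

For convex losses and full participation, the analysis of FedExP requires $\tau\le1/6$ (Jhunjhunwala et al., 2023). The closest result to ours is that of Khaled et al. (2025, Theorem 1). It treats identical client losses under the condition $h(1+(\eta_g-1)_+K)\le1/4$. The composition rule for averaged operators (Combettes and Yamada, 2015), inserted in equation (8) below, gives the condition $\eta_g\lambda<1+(2-h)/\tau$. Li et al. (2024) obtain larger server rates when clients compute proximal points in place of gradient steps.

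Several of our tools come from elsewhere. Constants like $\lambda$ appear in coordinate descent with arbitrary sampling (Qu and Richtárik, 2016). Combining smooth convex inequalities and reading a hard function from their equality case is the performance estimation approach (Drori and Teboulle, 2014; Taylor et al., 2017). Goujaud et al. (2023) use it to find cycles of other methods. Gupta et al. (2021) prove logarithmic path length bounds for quadratics, and Daniilidis et al. (2010) show that gradient curves of convex functions can spiral.

## 3 Convergence Guarantees

### 3.1 FL convergence with large local work

The first three assumptions are those made on the losses by Fraboni et al. (2022). We do not need their assumption on the covariance of the weights.

**Assumption 1 (Smoothness).** Each $\nabla\mathcal L_i$ is $L$-Lipschitz.

**Assumption 2 (Dissimilarity).** For all $x$, $\max_i\|\nabla\mathcal L_i(x)\|^2\le\beta^2\|\nabla\mathcal L(x)\|^2+\kappa^2$.

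**Assumption 3 (Gradient noise).** Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.

**Assumption 4 (Convexity).** Each $\mathcal L_i$ is convex, and $\mathcal L$ has a minimizer $\theta^*$.

We call a problem *interpolating* if these assumptions hold with $\sigma=\kappa=0$ and some finite $\beta$. Then $\theta^*$ minimizes every $\mathcal L_i$. We say that FedAvg *converges* if
$$G_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta^t)\|^2\longrightarrow0 .$$

The threshold depends on a constant determined by $h$ and $K$. For $a=(a_0,\dots,a_{K-1})$, let
$$Q(a)=(2-h)\sum_{j=0}^{K-1}a_j^2+2\sum_{j=1}^{K-1}j\,a_j\big(a_j-(1-h)a_{j-1}\big).$$
Let $\mathcal A$ be the set of nonzero $a\ge0$ with $(1-h)a_{j-1}\le a_j\le a_{j-1}$ for $1\le j<K$. Define
$$H_\star=\max_{a\in\mathcal A}\frac{h(\sum_ja_j)^2}{Q(a)},\qquad H=\sum_{j=0}^{K-1}\frac h{1+2hj}.$$
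Lemma 1 shows that $H_\star=H$ when $h=1$, and that in general
$$\tfrac12\ln(1+\tau)\le H_\star\le H\le h+\tfrac12\ln(1+2\tau).\tag{2}$$

**Theorem 1 (Any sampling scheme).** Let Assumptions 1–4 hold, and suppose that $\delta=1/H-(\eta_g\lambda-1)_+>0$. Then
$$G_T\le\frac{2(1+1/\tau)^2}{\delta}\left[\frac{L^2\|\theta^0-\theta^*\|^2}{\eta_gT}+\frac{16(1+\tau)^2}{\delta}\Big(\kappa^2+\frac{\sigma^2}K\Big)+(1+\tau)\tau^2\frac{\sigma^2}K\right].$$
If $\sigma=0$, the same statement holds with $H_\star$ in place of $H$.

In particular, FedAvg converges on every interpolating problem when $\eta_g\lambda<1+1/H_\star$, whatever the value of $\beta$. The terms in $\kappa$ and $\sigma$ show that the guarantee degrades continuously away from interpolation. We do not claim that these terms are optimal.

Schemes with small variance admit a condition that does not involve $K$.

**Theorem 2 (Unlimited local work).** Consider an interpolating problem, and suppose that one of the following holds:

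(a) $\eta_g\ge1$ and $\delta=4-\eta_g(3+7\nu)>0$;

(b) all client losses are identical and $\delta=1-4\big[(\eta_g-1)^2+\eta_g^2V\big]>0$.

Then, for every $K$,
$$G_T\le\frac{8(2+1/\tau)^2L^2\|\theta^0-\theta^*\|^2}{\delta T}$$
and
$$\frac1T\sum_{t=0}^{T-1}\sum_ip_i\,\mathbb E\big[\mathcal L_i(\theta_i^{t+1})-\mathcal L_i(\theta^*)\big]\le\frac{3\|\theta^0-\theta^*\|^2}{\delta\,\eta_lKT}.$$

With $\eta_l=1/L$, the second bound decreases like $1/(KT)$. For noiseless identical clients and a fixed $\eta_g\in(1,3/2)$, the condition of Khaled et al. (2025) limits their bound to order $1/T$.

### 3.2 Application to standard sampling schemes

We now take $\eta_g=1$ and an interpolating problem.

**MD and Clustered sampling.** Here $\lambda=1$, so FedAvg converges for every $K$ and every $p$.

**Uniform sampling.** Table 1, equation (2) and the two theorems give the following conditions.

**Corollary 1.** Uniform sampling converges for every $K$ if $p_{\max}<m/(7n)$. If $\lambda\le1+\epsilon$, it converges whenever $1+2\tau<e^{2/\epsilon-2}$.

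The next section shows that the scale $m/n$ and the exponent $2/\epsilon$ are both correct.

## 4 Counterexamples

### 4.1 The threshold is exact

**Theorem 3 (Cycling).** Fix $K\ge1$ and $\eta_l\le1/L$. Consider a scheme in which $\omega_1,\omega_2\in\{0,w\}$, where
$$\eta_gw>1+1/H_\star .$$
There are an interpolating problem on $\mathbb R^2$, a constant $c>0$, and a nonempty open set of initial models from which $\|\nabla\mathcal L(\theta^t)\|\ge c$ for all $t$, whichever clients are sampled.

In the construction, client 1 sends the server from a point $A$ to a point $B$, and client 2 sends it back. The other clients have zero loss.

**Corollary 2 (Exact threshold).** Fix $K$, $\eta_l\le1/L$, $\eta_g>0$ and $\lambda_0\ge1$.

- If $\eta_g\lambda_0<1+1/H_\star$, every scheme with $\lambda\le\lambda_0$ converges on every interpolating problem.
- If $\eta_g\lambda_0>1+1/H_\star$, some instance of Uniform sampling with $\lambda\le\lambda_0$ fails to converge on an interpolating problem. When $\lambda_0>1$, the number $m$ of sampled clients can be prescribed.

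*Table 2: Admissible values of $\eta_g\lambda$ when $\eta_l=1/L$, rounded.*

| $K$ | 1 | 2 | 10 | 50 | 1000 |
|---|---|---|---|---|---|
| Averaged operator bound | 2 | 1.5 | 1.1 | 1.02 | 1.001 |
| Exact threshold | 2 | 1.75 | 1.469 | 1.340 | 1.225 |

**Uniform against MD sampling.** Fix $m$ and $\epsilon>0$, and take $\eta_g=1$. For large $n$, let $p_1=p_2=(1+\epsilon)m/n$, and let the other clients share the remaining importance equally. By Theorem 3 and equation (2), Uniform sampling can cycle as soon as $1+\tau>e^{2/\epsilon}$. MD sampling converges on the same problem with the same learning rates.

Fraboni et al. compare schemes through $\alpha$, $\Sigma=\sum_i\operatorname{Var}[\omega_i]$, $\gamma=\Sigma+\alpha\sum_ip_i^2$ and $V$, where $\alpha=1/m$ for MD sampling. In this example $\sum_ip_i^2=1/n+O(1/n^2)$. As $n\to\infty$, the vector $(\alpha,\Sigma,\gamma,V)$ therefore tends to $(1/m,1/m,1/m,0)$ for both schemes.

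### 4.2 The constants 4/3 and 3/2

With full participation, Theorems 1 and 2 give convergence for all $K$ when $\eta_g<4/3$. With identical clients, they do so when $\eta_g<3/2$.

**Theorem 4.** Let $\eta_l=1/L$ and $\eta_g>4/3$. There are an interpolating problem on $\mathbb R^4$ with two equally important clients, and an integer $K_0$, with the following property. For every $K\ge K_0$, FedAvg with full participation has a cycle of length two on which $\nabla\mathcal L\ne0$. If $\eta_g>3/2$, the two losses can be taken identical.

Quadratic losses cannot reveal these limits. For them, the local update is $-A_i(\theta^t-\theta^*)$ with $0\preceq A_i\preceq I$, and every $\eta_g\lambda<2$ is safe.

### 4.3 Convexity is needed

Without Assumption 4, the requirement $\tau=O(1/\beta)$ of Fraboni et al. can be improved only by a constant when $K\ge2$. The example is a client drift construction in the spirit of Karimireddy et al. (2020).

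**Proposition 1.** Let $\beta\ge8$ and $h(K-1)\ge8/\beta$. There are two losses on $\mathbb R$ that satisfy Assumptions 1–3 with this $\beta$ and $\sigma=\kappa=0$, and whose average has a minimizer. On them, for every $\eta_g$, FedAvg with full participation has a fixed point at which $\mathcal L'\ne0$.

## 5 Conclusion

We determined how far the local learning rate condition in the theory of client sampling can be relaxed. In the nonconvex case, only its constant can improve. In the convex case, it can be replaced by $\eta_g\lambda<1+1/H_\star$, and Uniform sampling shows that this threshold cannot be raised.

The threshold is a worst case over schemes with a given $\lambda$, and Theorem 2 shows that a particular scheme may tolerate more. We leave open the exact threshold of each individual scheme, the best dependence on $\nu$ and $V$ in Theorem 2, and the effect of strong convexity.

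## References

- P. L. Combettes and I. Yamada. Compositions and convex combinations of averaged nonexpansive operators. *J. Math. Anal. Appl.*, 2015.
- A. Daniilidis, O. Ley and S. Sabourau. Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. *J. Math. Pures Appl.*, 2010.
- Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 2014.
- Y. Fraboni, R. Vidal, L. Kameni and M. Lorenzi. Clustered sampling: low-variance and improved representativity for clients selection in federated learning. *ICML*, 2021.
- Y. Fraboni, R. Vidal, L. Kameni and M. Lorenzi. A general theory for client sampling in federated learning. *IJCAI Workshop on Trustworthy Federated Learning*, 2022. arXiv:2107.12211.
- B. Goujaud, A. Dieuleveut and A. Taylor. Counter-examples in first-order optimization: a constructive approach. *IEEE Control Syst. Lett.*, 2023.
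- C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 2021.
- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- D. Jhunjhunwala, S. Wang and G. Joshi. FedExP: speeding up federated averaging via extrapolation. *ICLR*, 2023.
- S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich and A. T. Suresh. SCAFFOLD: stochastic controlled averaging for federated learning. *ICML*, 2020.
- A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus and M. Zaheer. Understanding outer optimizers in Local SGD: learning rates, momentum, and acceleration. arXiv:2509.10439, 2025.
- H. Li, K. Acharya and P. Richtárik. The power of extrapolation in federated learning. arXiv:2405.13766, 2024.
- B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
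- J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 1965.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Z. Qu and P. Richtárik. Coordinate descent with arbitrary sampling II: expected separable overapproximation. *Optim. Methods Softw.*, 2016.
- A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

## Appendix A. Calculus for the Sampling Schemes

**General facts.** Let $W=\sum_i\omega_i$. Taking $x_i=1$ in Definition 1 gives $\lambda\ge1+V$. For nonnegative weights, the Cauchy–Schwarz inequality gives $(\sum_i\omega_ix_i)^2\le W\sum_i\omega_ix_i^2$, so
$$\lambda\le\max_i\mathbb E[W\omega_i]/p_i .$$
In particular, $\lambda=1$ when $W=1$ almost surely.

**MD and Clustered sampling.** Let $r_{k,i}$ be the probability that draw $k$ selects client $i$. The draws are independent, so
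$$\operatorname{Var}\Big[\sum_i\omega_ix_i\Big]\le\frac1{m^2}\sum_{k,i}r_{k,i}x_i^2=\frac1m\sum_ip_ix_i^2 .$$

**Uniform sampling.** Since $\operatorname{Var}[\omega_i]=(n/m-1)p_i^2=\alpha(n-1)p_i^2$, the covariance matrix is $\alpha\,(n\operatorname{diag}(p_i^2)-pp^\top)$. It follows that $\nu\le\alpha np_{\max}\le np_{\max}/m$ and that $\mathbb E[W\omega_i]/p_i=1+\alpha(np_i-1)$. Moreover,
$$\mathbb E\Big[\Big(\sum_i\omega_ix_i\Big)^2\Big]=\alpha n\sum_ip_i^2x_i^2+(1-\alpha)\Big(\sum_ip_ix_i\Big)^2.\tag{3}$$

## Appendix B. FL Convergence

### B.1 Notations

Dividing the losses by $L$ and multiplying $\eta_l$ by $L$ leaves the iterates unchanged. We therefore take $L=1$ and $\eta_l=h$ in Appendices B and C. We write $q=1-h$ and $D_i^t=\theta_i^{t+1}-\theta^t$.

A convex 1-smooth function $f$ satisfies (Nesterov, 2004, Theorem 2.1.5)
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2 .$$
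With $\varphi(x)=f(x)-\frac12\|\nabla f(x)\|^2$, this is equivalent to
$$\varphi(y)\ge\varphi(x)+\big\langle\nabla f(x),\,(y-\nabla f(y))-(x-\nabla f(x))\big\rangle.\tag{4}$$

### B.2 Useful lemmas

**Lemma 1.** Every $a\in\mathbb R^K$ satisfies $h(\sum_ja_j)^2\le HQ(a)$. Equation (2) holds, and $H_\star=H$ when $h=1$.

*Proof.* The inequality $2a_ja_{j-1}\le a_j^2+a_{j-1}^2$ gives
$$Q(a)\ge\sum_j\big(1+q+2j-qj-q(j+1)\big)a_j^2=\sum_j(1+2hj)a_j^2 .$$
The first claim follows by Cauchy–Schwarz. Hence $H_\star\le H$, and the maximum defining $H_\star$ is attained by homogeneity and compactness. For $h=1$, equality holds at $a_j=1/(2j+1)$. Comparison with an integral gives the upper bound on $H$.

For the lower bound, take $a_j=1/(1+hj)$. Then $a_j-qa_{j-1}=h^2j\,a_ja_{j-1}$, which lies in $[0,ha_j]$ because $hja_{j-1}\le1$. Thus $a\in\mathcal A$ and $Q(a)\le\sum_j(2+2hj)a_j^2=2\sum_ja_j$. Therefore $H_\star\ge\frac h2\sum_ja_j\ge\frac12\ln(1+\tau)$. ∎

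**Lemma 2 (One client).** Let $f$ be convex and 1-smooth. From a fixed $x_0$, let $x_{k+1}=x_k-h(g_k+\xi_k)$, where $g_k=\nabla f(x_k)$ and the noise $\xi_k$ satisfies Assumption 3. Set
$$a_k=(\mathbb E\|g_k\|^2)^{1/2},\qquad P=h\sum_{k<K}a_k,\qquad\varepsilon=h\sqrt K\sigma,\qquad M=P+\varepsilon .$$
Then $\mathbb E\|x_K-x_0\|^2\le M^2$, and $a_k\le(1+1/\tau)M$ for $k<K$. For any point $y$, with $g=\nabla f(y)$,
$$\mathbb E\|x_K-y\|^2\le\|x_0-y\|^2-\frac{P^2}H-2\tau\langle g,x_0-y\rangle+4(1+\tau)\|g\|M+(1+\tau)\varepsilon^2.\tag{5}$$
If $\sigma=0$, then $a\in\mathcal A\cup\{0\}$, and (5) holds with $H_\star$ in place of $H$.

*Proof.* The noises are orthogonal in mean square, so $\mathbb E\|x_k-x_j\|^2\le M^2$ for all $j,k\le K$. Smoothness gives $a_k\le a_j+M$. Averaging over $j<K$ gives $a_k\le P/\tau+M\le(1+1/\tau)M$.

Write $\varphi_k=\mathbb E\varphi(x_k)$. We apply (4) three times.

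*From $x_k$ to $y$.* Equation (4) gives
$$\langle g_k,x_k-y\rangle\ge\varphi(x_k)-\varphi(y)+\|g_k\|^2-\langle g_k,g\rangle .$$
Expanding $\|x_{k+1}-y\|^2$ and summing over $k$, we obtain
$$\mathbb E\|x_K-y\|^2\le\|x_0-y\|^2-2h\sum_{k<K}(\varphi_k-\varphi(y))-h(2-h)\sum_{k<K}a_k^2+2P\|g\|+\varepsilon^2.\tag{6}$$

*From $x_j$ to $x_{j-1}$.* Equation (4) gives
$$\varphi(x_{j-1})-\varphi(x_j)\ge\langle g_j,\,g_j-qg_{j-1}+h\xi_{j-1}\rangle .$$
The vector $\nabla f(x_{j-1}-hg_{j-1})$ is determined before $\xi_{j-1}$ is drawn, and it lies within $h\|\xi_{j-1}\|$ of $g_j$. Hence $\mathbb E\langle g_j,\xi_{j-1}\rangle\ge-h\sigma^2$, and
$$\varphi_{j-1}-\varphi_j\ge a_j(a_j-qa_{j-1})-h^2\sigma^2.\tag{7}$$

*From $y$ to $x_{K-1}$.* Dropping the term $\|g\|^2$ in (4), we obtain
$$\varphi_{K-1}-\varphi(y)\ge\langle g,x_0-y\rangle-\|g\|(M+a_{K-1}).$$

We substitute the last two bounds into (6) through the identity
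$$\sum_{k<K}(\varphi_k-\varphi(y))=K(\varphi_{K-1}-\varphi(y))+\sum_{j=1}^{K-1}j(\varphi_{j-1}-\varphi_j).$$
The terms quadratic in $a$ sum to $-hQ(a)$, which is at most $-P^2/H$ by Lemma 1. The coefficient of $\|g\|$ is $2P+2\tau(M+a_{K-1})\le4(1+\tau)M$. The noise terms sum to $\varepsilon^2+h^3K(K-1)\sigma^2\le(1+\tau)\varepsilon^2$. This proves (5).

Now let $\sigma=0$ and $e=g_j-g_{j-1}$. Smoothness gives $\|e\|\le ha_{j-1}$, so $a_j\ge qa_{j-1}$. Adding (4) in both directions between $x_j$ and $x_{j-1}$ gives $\|e\|^2\le-h\langle e,g_{j-1}\rangle$. Hence
$$a_j^2-a_{j-1}^2=\|e\|^2+2\langle e,g_{j-1}\rangle\le(1-2/h)\|e\|^2\le0 .$$
Thus $a\in\mathcal A\cup\{0\}$, and $hQ(a)\ge P^2/H_\star$. ∎

### B.3 Proof of Theorem 1

Let $\mathbb E_t$ denote expectation given $\theta^t$. We expand (1) and use unbiasedness and Definition 1. As in Jhunjhunwala et al. (2023), we rewrite the cross term as
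$$2\langle D_i^t,\theta^t-\theta^*\rangle=\|\theta_i^{t+1}-\theta^*\|^2-\|\theta^t-\theta^*\|^2-\|D_i^t\|^2 .$$
This gives
$$\frac{\mathbb E_t\|\theta^{t+1}-\theta^*\|^2-\|\theta^t-\theta^*\|^2}{\eta_g}\le\sum_ip_i\,\mathbb E_t\Big[\|\theta_i^{t+1}-\theta^*\|^2-\|\theta^t-\theta^*\|^2+(\eta_g\lambda-1)\|D_i^t\|^2\Big].\tag{8}$$

Apply Lemma 2 to each client with $y=\theta^*$, and denote its quantities by $P_i$, $M_i$ and $g_i^*=\nabla\mathcal L_i(\theta^*)$. The inner products in (5) cancel because $\sum_ip_ig_i^*=0$. Assumption 2 gives $\|g_i^*\|\le\kappa$.

We also have $P_i^2\ge M_i^2-2M_i\varepsilon$. By (2), $H\ge H_\star\ge\tau/(2+2\tau)$, so $\varepsilon/H\le2(1+\tau)\sigma/\sqrt K$. The right side of (8) is therefore at most
$$\sum_ip_i\Big[-\delta M_i^2+4(1+\tau)M_i\Big(\kappa+\frac\sigma{\sqrt K}\Big)\Big]+(1+\tau)\varepsilon^2 .$$
By Young's inequality, this is at most
$$-\frac\delta2\sum_ip_iM_i^2+\frac{16(1+\tau)^2}\delta\Big(\kappa^2+\frac{\sigma^2}K\Big)+(1+\tau)\tau^2\frac{\sigma^2}K .$$
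Finally, Lemma 2 gives
$$\|\nabla\mathcal L(\theta^t)\|^2\le\sum_ip_i\|\nabla\mathcal L_i(\theta^t)\|^2\le(1+1/\tau)^2\sum_ip_iM_i^2 .$$
Taking expectations and summing over $t$ proves the bound. When $\sigma=0$, the same argument applies with $H_\star$. ∎

### B.4 Proof of Theorem 2

The proof compares each local model with two points: the minimizer, and the same client's local model from the previous round.

**Two local inequalities.** For noiseless steps on $f$, smoothness gives $f(x_{k+1})\le f(x_k)-h(1-h/2)\|g_k\|^2$. Together with convexity, this yields $2h(f(x_{k+1})-f(y))\le\|x_k-y\|^2-\|x_{k+1}-y\|^2$. Since $f(x_k)$ is nonincreasing, every $y$ satisfies
$$\|x_K-y\|^2\le\|x_0-y\|^2-2\tau\big(f(x_K)-f(y)\big).\tag{9}$$
Using $\|g_k\|\ge q^k\|g_0\|$ and $q^{2K}\le1/(1+2\tau)$, we also get
$$\|g_0\|\,\|x_K-x_0\|\ge f(x_0)-f(x_K)\ge\frac{1-q^{2K}}2\|g_0\|^2\ge\frac{\|g_0\|^2}{2+1/\tau}.\tag{10}$$

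**Two global inequalities.** Normalize $\mathcal L_i(\theta^*)=0$. Let $r=\eta_g-1$ and $\bar D^t=\sum_ip_iD_i^t$, and define
$$R_t=\mathbb E\|\theta^t-\theta^*\|^2,\qquad u_t=\mathbb E\|\bar D^t\|^2,\qquad s_t=\mathbb E\sum_ip_i\|D_i^t-\bar D^t\|^2,$$
$$v_t=\mathbb E\Big\|\sum_i(\omega_i-p_i)D_i^t\Big\|^2,\qquad F_t=2\tau\,\mathbb E\sum_ip_i\mathcal L_i(\theta_i^{t+1}).$$
Then $v_t\le\nu(u_t+s_t)$. Equation (9) gives $F_0\le R_0$ and $u_0\le4R_0$. By (10), it suffices to prove
$$\sum_t(u_t+s_t)\le8R_0/\delta,\qquad\sum_tF_t\le6R_0/\delta.\tag{11}$$

Equation (9) with $y=\theta^*$ reads $2\langle D_i^t,\theta^t-\theta^*\rangle\le-\|D_i^t\|^2-2\tau\mathcal L_i(\theta_i^{t+1})$. Expanding (1), we obtain
$$(R_{t+1}-R_t)/\eta_g\le ru_t-s_t+\eta_gv_t-F_t.\tag{12}$$

At round $t+1$, equation (9) with $y=\theta_i^{t+1}$ reads
$$\|D_i^{t+1}\|^2\le2\big\langle D_i^{t+1},\,D_i^t-\bar D^t-\zeta^t\big\rangle+2\tau\big(\mathcal L_i(\theta_i^{t+1})-\mathcal L_i(\theta_i^{t+2})\big),$$
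where $\zeta^t=\theta^{t+1}-\theta^t-\bar D^t$ satisfies $\mathbb E\|\zeta^t\|^2=r^2u_t+\eta_g^2v_t$. We average over $i$ with weights $p_i$ and take expectations. The vectors $D_i^t-\bar D^t$ have weighted mean zero, so their contribution is at most $s_t+s_{t+1}$. For any $\mu\in(0,1)$, we have $-2\langle\bar D^{t+1},\zeta^t\rangle\le\mu\|\bar D^{t+1}\|^2+\|\zeta^t\|^2/\mu$. Hence
$$(1-\mu)u_{t+1}+F_{t+1}\le F_t+s_t+(r^2u_t+\eta_g^2v_t)/\mu.\tag{13}$$

**Case (a).** Here $0\le r<1/3$ and $\delta\le1$. Let
$$c=\frac{5/3-3r^2}{\eta_g}\in(1,5/3],\qquad\Phi_t=\frac c{\eta_g}R_t+\frac23u_t+F_t .$$
Add $c$ times (12) to (13) with $\mu=1/3$. Since $cr+3r^2-2/3=1-c$ and $c\eta_g+3\eta_g^2=14/3+6r$,
$$\Phi_{t+1}-\Phi_t\le-\big[c-1-(14/3+6r)\nu\big](u_t+s_t)-cF_t .$$
Now $c-1=(1-3r)(2+3r)/(3\eta_g)$ and $14/3+6r\le\frac73(2+3r)$. The bracket is thus at least $\frac{2+3r}{3\eta_g}\delta\ge\frac23\delta$. Summing over $t$ with $\Phi_0\le\frac{16}3R_0$ proves (11).

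**Case (b).** Here $s_t=0$, $v_t=Vu_t$, $|r|<1/2$ and $\delta\le1$. Equation (13) with $\mu=1/2$ gives
$$\tfrac12u_{t+1}+F_{t+1}\le\tfrac12u_t+F_t-\tfrac\delta2u_t,$$
so $\sum_tu_t\le6R_0/\delta$. Moreover,
$$r+\eta_gV=\frac{r+r^2+\eta_g^2V}{1+r}\le\frac{r+1/4}{1+r}\le\frac12 .$$
Summing (12) then gives $\sum_tF_t\le2R_0+3R_0/\delta$, which proves (11). ∎

## Appendix C. Construction of the Counterexamples

### C.1 Smoothed hinge functions

We call *hinge function* a function $\psi=\max(0,\ell_1,\dots,\ell_N)$ with affine $\ell_j$. Its *envelope* is
$$f(x)=\min_z\big\{\psi(z)+\tfrac12\|x-z\|^2\big\}.$$
By Moreau (1965), $f$ is convex and 1-smooth, and
$$\nabla f(x)=g\iff g\in\partial\psi(x-g).\tag{14}$$
Also $f\ge0$, and both $f$ and $\nabla f$ vanish wherever $\psi$ does.

**Lemma 3.** Suppose each $\mathcal L_i$ is the envelope of a hinge function $\psi_i$, and the $\psi_i$ have a common zero. Then the problem with exact gradients is interpolating.

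*Proof.* Only Assumption 2 with $\kappa=0$ needs checking. Let $d$ be the distance from $x$ to the set of common zeros. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence some $i$ satisfies $\psi_i(x)\ge cd$, with $c>0$ independent of $x$.

Let $C$ be a common Lipschitz constant of the $\psi_i$. Every $z$ satisfies either $\psi_i(z)\ge cd/2$ or $\|z-x\|\ge cd/(2C)$. Thus $\mathcal L(x)\ge c'\min(d,d^2)$ for some constant $c'>0$. Convexity gives $\|\nabla\mathcal L(x)\|\ge c'\min(1,d)$. On the other hand, (14) and smoothness give $\|\nabla\mathcal L_j(x)\|\le\min(C,d)$ for every $j$. A finite $\beta$ therefore exists. ∎

### C.2 Proof of Theorem 3

Let $\rho=\eta_gw$. Since $\rho-1>1/H_\star$, there is $a\in\mathcal A$ such that $P=h\sum_ka_k$ satisfies
$$(\rho-1)P^2>hQ(a).\tag{15}$$
The set $\mathcal A$ is convex with nonempty interior. After a small perturbation, we may thus assume that $a_k>0$, $a_j<a_{j-1}$ and $d_j:=a_j-qa_{j-1}>0$.

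**First coordinate.** Define
$$v_0=\rho P/2,\qquad v_{k+1}=v_k-ha_k,\qquad u_k=v_k-a_k .$$
Then $v_K=v_0-P$ and $u_{j-1}-u_j=d_j$. For a small $\epsilon>0$, let
$$\psi_{K-1}=\epsilon,\qquad\psi_{j-1}=\psi_j+a_jd_j+\epsilon .$$
We claim that, for $\epsilon$ small enough,
$$\psi_j+a_j(u_k-u_j)<\psi_k\quad(j\ne k),\tag{16}$$
$$\psi_j+a_j(-v_0-u_j)<0\quad(\text{all }j),\tag{17}$$
$$\bar c:=\frac1K\sum_k(\psi_k-a_ku_k)<0.\tag{18}$$

For small $\epsilon$, we have $a_ld_l<\psi_{l-1}-\psi_l<a_{l-1}d_l$. Summing over the indices between $j$ and $k$, and using that $a$ is decreasing, gives (16).

By (16) with $k=K-1$, the left side of (17) is at most $\epsilon-a_j(u_{K-1}+v_0)$, with equality when $j=K-1$. Here $u_{K-1}+v_0=(\rho-1)P-qa_{K-1}$. This is positive by (15), since $hQ(a)\ge h\sum_ka_k^2\ge a_{K-1}P$. Hence (17) holds for small $\epsilon$.

For (18), sum the identities $v_k^2-v_{k+1}^2=2ha_ku_k+h(2-h)a_k^2$. Using $v_0^2-v_K^2=(\rho-1)P^2$ and $\sum_k\psi_k=\sum_jja_jd_j+\epsilon K(K+1)/2$, we get
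$$2hK\bar c=hQ(a)-(\rho-1)P^2+hK(K+1)\epsilon .$$
By (15), this is negative for small $\epsilon$. We now fix $\epsilon$.

**Second coordinate.** Inequality (18) holds only on average over $k$. The second coordinate makes it hold for each $k$, which places a minimizer at the origin. Let $b_k=\psi_k-a_ku_k-\bar c$, so that $\sum_kb_k=0$. For $R>0$, define
$$A=(v_0,R),\qquad B=(-v_0,R),\qquad g_k=(a_k,b_k/R),$$
$$x_0=A,\qquad x_{k+1}=x_k-hg_k,\qquad z_k=x_k-g_k,\qquad\ell_k(z)=\psi_k+\langle g_k,z-z_k\rangle .$$
Then $x_K=A-(P,0)$ and $z_k=(u_k,R+O(1/R))$.

As $R\to\infty$, the values $\ell_j(z_k)$ and $\ell_j(B)$ tend to the left sides of (16) and (17), and $\ell_j(0)$ tends to $\bar c$. Fix $R$ so large that
$$\ell_j(z_k)<\ell_k(z_k)=\psi_k\ \ (j\ne k),\qquad\ell_j(B)<0,\qquad\ell_j(0)<0 .$$

**The cycle.** Let $f$ be the envelope of $\max(0,\ell_0,\dots,\ell_{K-1})$. The inequalities above are strict, and $\psi_k>0$. By (14), there is a ball $U$ centered at 0 such that
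$$\nabla f(x_k+e)=g_k\quad(k<K),\qquad\nabla f(B+e)=0\qquad\text{for all }e\in U .$$
Set $\mathcal L_1(u,v)=f(u,v)$, $\mathcal L_2(u,v)=f(-u,v)$, and $\mathcal L_i=0$ for $i>2$. The origin is a common zero of the corresponding hinge functions, so Lemma 3 applies.

At $A+e$, client 1 has update $(-P,0)$ and every other client has update 0. Since $\eta_g\omega_1\in\{0,\rho\}$, the next model is $A+e$ or $A+e-(\rho P,0)=B+e$. By symmetry, the model after $B+e$ is $B+e$ or $A+e$. At both points, $\|\nabla\mathcal L\|\ge\min(p_1,p_2)\|g_0\|>0$. ∎

### C.3 Proof of Corollary 2

The first statement follows from Theorem 1. For the second, if $\lambda_0=1$, take $n=2$, $m=1$ and $p_1=p_2=1/2$. Then $\lambda=1$, and Theorem 3 applies with $w=1$.

If $\lambda_0>1$, fix $m$ and choose $w\in(1,\lambda_0)$ with $\eta_gw>1+1/H_\star$. For $n>2wm$, let $p_1=p_2=wm/n$, and let the remaining $p_i$ be equal. They are at most $1/n$. Theorem 3 applies to Uniform sampling, and it remains to bound $\lambda$.

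Let $u^2=\sum_{i\le2}p_ix_i^2$ and $v^2=\sum_{i>2}p_ix_i^2$, with $u,v\ge0$ and $u^2+v^2=1$. By (3), Cauchy–Schwarz and $\alpha\le1/m$,
$$\mathbb E\Big[\Big(\sum_i\omega_ix_i\Big)^2\Big]\le wu^2+\alpha v^2+(1-\alpha)\big(\sqrt{2p_1}\,u+v\big)^2\le w+3\sqrt{2wm/n}.$$
Thus $\lambda\le\lambda_0$ for large $n$. ∎

### C.4 Proof of Theorem 4

The following lemma uses one extra dimension to steer a client from $x$ to $y$, while leaving the loss zero on a half-hyperplane of points closer to $y$.

**Lemma 4.** Let $x\ne y$, let $e$ be a unit vector orthogonal to $x-y$, and let $\epsilon>0$. Define the convex set
$$Z=\{z:\ \langle z-x,e\rangle=0,\ \ \|z-y\|^2\le\|z-x\|^2-\epsilon\}.$$
There are a hinge function $\psi$ vanishing on $Z\cup\{y\}$ and a finite path $x=x_0,\dots,x_J=y$ in $[x,y]+\mathbb Re$ such that $x_k-x_{k+1}\in\partial\psi(x_{k+1})$ for all $k<J$.

*Proof.* Let $u=(x-y)/\|x-y\|$ and $\phi=\pi/N$, with $N\ge3$. Place the origin at the point of $[x,y]$ for which $\|y\|=\|x\|\cos^N\phi$. This point tends to the midpoint as $N\to\infty$. We can thus fix $N$ and $\epsilon'>0$ such that $\langle z,u\rangle\le-\epsilon'$ and $\langle z,e\rangle=0$ on $Z$. Define
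$$v_j=\|x\|\cos^j\!\phi\,\big(\cos(j\phi)u+\sin(j\phi)e\big),\qquad t_j=-\sin(j\phi)u+\cos(j\phi)e .$$
Then $v_0=x$, $v_N=y$, and $v_j-v_{j-1}=s_jt_j$ with $s_j=\|v_{j-1}\|\sin\phi>0$. Since $\langle t_j,u\rangle\le0$, the polygon $v_0,\dots,v_N$ lies in $[x,y]+\mathbb Re$.

For a large integer $M$, let
$$c_j=\sum_{k=j+1}^NM^{-k}s_k^2,\qquad\ell_j(z)=c_j-M^{-j}s_j\langle t_j,z\rangle,\qquad\psi=\max(0,\ell_1,\dots,\ell_N).$$
We have $\ell_j(v_j)=c_j$, $\ell_j(v_{j-1})=c_{j-1}$ and $c_j=O(M^{-j-1})$. For $M$ large enough, the following hold.

- If $1\le j<k\le N$, then $\langle t_j,v_k\rangle=\|v_k\|\sin((k-j)\phi)>0$, so $\ell_j(v_k)<0$.
- If $j\ge k+2$, then $\ell_j(v_k)=O(M^{-k-2})$, which is less than $M^{-k-1}s_{k+1}^2\le c_k$.
- If $z\in Z$ and $1\le j<N$, then $\langle t_j,z\rangle\ge\epsilon'\sin(j\phi)$, so $\ell_j(z)<0$. Also $\ell_N(z)=0$.

Hence $\psi=0$ on $Z$ and $\psi(v_k)=c_k$ for every $k$. In particular, $\psi(y)=0$.

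The convex function $\psi\ge\ell_j$ equals $\ell_j$ at both ends of $[v_{j-1},v_j]$, and therefore on the whole segment. Divide this segment into $M^j$ equal steps. Each step satisfies $x_k-x_{k+1}=-M^{-j}s_jt_j=\nabla\ell_j\in\partial\psi(x_{k+1})$. ∎

*Proof of Theorem 4.* Let $c=2/\eta_g-1$. If $\eta_g>3/2$, then $-1<c<1/3$ and we set $b=0$. Otherwise, $1/3\le c<1/2$ and we set $b=\sqrt3/2$. In both cases,
$$c^2+b^2<1,\qquad(1-c)^2+b^2<4,\qquad4c^2<(1-c)^2+b^2.\tag{19}$$
In $\mathbb R^4$, let
$$A=e_1,\qquad B=-e_1,\qquad y_A=-ce_1+be_2,\qquad y_B=ce_1+be_2 .$$
The inequalities (19) say that $0$, $B$ and $y_B$ are strictly closer to $y_A$ than to $A$.

Apply Lemma 4 to $(A,y_A,e_3)$ and to $(B,y_B,e_4)$, obtaining $\psi_A$ and $\psi_B$. For small $\epsilon$, the first set $Z$ contains $0$, $B$ and $y_B$. It is convex and invariant under translation along $e_4$, so it contains the whole second path. Thus $\psi_A$ vanishes at 0 and on the second path. Symmetrically, $\psi_B$ vanishes at 0 and on the first path.

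Let $\mathcal L_1$ be the envelope of $\psi=\max(\psi_A,\psi_B)$. On the first path, $\psi=\psi_A$, so subgradients of $\psi_A$ there are subgradients of $\psi$. By (14), gradient descent with step 1 follows this path from $A$ to $y_A$ and then stays at $y_A$. Likewise, it goes from $B$ to $y_B$. Let $K_0$ be the larger of the two numbers of steps.

Let $\mathcal L_2$ be $\mathcal L_1$ if $b=0$, and its reflection under $e_2\mapsto-e_2$ otherwise. The problem is interpolating by Lemma 3. For $K\ge K_0$, the average of the local models started at $A$ is $-ce_1$. The server therefore moves to $A-\eta_g(1+c)e_1=B$, and in the same way from $B$ to $A$.

Client 1 moves at both points, so $\mathcal L>0=\min\mathcal L$ there. By convexity, $\nabla\mathcal L\ne0$ at both points. ∎

### C.5 Proof of Proposition 1

Let $\chi(x)=\min(1,\max(0,x))$ and
$$\epsilon=1-\frac{1-q^K}\tau=\frac1K\sum_{k<K}(1-q^k)\in(0,1).$$
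Take $p_1=p_2=1/2$ and define the losses by
$$\mathcal L_1'(x)=\epsilon\chi(x+2)-\chi(x+1),\qquad\mathcal L_2'(x)=\chi(x+1).$$
Both derivatives are 1-Lipschitz and bounded in absolute value by $\chi(x+2)$. Moreover, $\mathcal L'(x)=\frac\epsilon2\chi(x+2)$, so $-2$ is a minimizer and Assumption 2 holds with constant $2/\epsilon$ and $\kappa=0$.

The sequence $1-q^k$ is concave in $k$, so
$$\epsilon\ge\tfrac12(1-q^{K-1})\ge\frac{h(K-1)}{2+2h(K-1)}.$$
Hence $2/\epsilon\le4+4/(h(K-1))\le\beta$.

Starting from 0, client 1 moves by $\tau(1-\epsilon)$ and client 2 by $-(1-q^K)$. These updates cancel, so 0 is a fixed point for every $\eta_g$, while $\mathcal L'(0)=\epsilon/2>0$. ∎
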